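# Soundness of Conservative Reach-Avoid Learning via Kakeya Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a small *mean-square* residual of the conservative Bellman backup of Li, Lee, Sojoudi and Tomlin forces the learned reach-avoid set to lie inside the true one, up to small volume. We study analytic input-affine games with convex input sets. The answer is yes if the disturbance can act in every direction available to the control. This condition is also necessary for linear systems, planar systems and scalar disturbances. From dimension three on, a disturbance plane that turns with the state can replace it, and we classify all systems of dimension at most three. We then measure the worst ratio of falsely accepted volume to residual. For $x^+=(1+d)x+u$ and $\Lambda$-Lipschitz value functions, the ratio has exact order $\log\Lambda$ in the plane. In $\mathbb R^n$, it is $\Lambda^{o(1)}$ if and only if the volume form of the Kakeya conjecture holds. For linear games satisfying the condition, we find the sharp dependence of the ratio on the conservative penalty, with no Lipschitz bound on the learned function.

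## I. Introduction

A reach-avoid set consists of the states from which a system can be steered safely to a target against every disturbance. Li, Lee, Sojoudi and Tomlin [1] showed that it is the super-zero level set of the fixed point of a contractive Bellman backup. Following conservative Q-learning [2], they subtract a penalty $\lambda$ from the backup, so that the new fixed point gives an inner approximation. A neural network, however, is fitted in mean square. It may violate the Bellman equation badly on a set of small volume, and the controller may be able to steer into that set.

The existing analyses have two limitations here. First, the classical $L^p$ error bounds for dynamic programming [3] and zero-sum games [4] require the state distributions generated by policies to have bounded densities. This fails for every system studied below, because a feedback disturbance can place the next state on a null set. Second, other guarantees concern exact fixed points [1], [5], assume pointwise residual bounds [6], or add a certification stage after training [7]. The closest results on mean-square losses are the stability and instability theorems of [8] for viscous Hamilton-Jacobi-Bellman equations and of [9] for decision processes with finitely many actions. It is also known in practice that deterministic policies exploit narrow peaks of a learned critic [10]. To our knowledge, no earlier work determines for which deterministic games the mean-square residual can be trusted.

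We make three contributions. We first give geometric conditions under which a small residual rules out false acceptance, and show that they are exact in several classes of systems. We then show that for a scalar disturbance of varying direction, the quantitative question is equivalent to the Kakeya problem. Finally, we determine the effect of the penalty. For linear games, its exponent is set by the dimension of the subspace that the disturbance can control.

The geometric ideas come from the study of Besicovitch sets [11]. Our thin sets adapt the digit constructions of Sawyer [12] and Keich [13]; see also [14]. Our energy estimate is an $L^2$ argument of the kind used in [15]–[18]. A different link between pursuit games and Kakeya sets appears in [19]. The new step is a reduction of the infinite-horizon game to these problems: the penalty lets the disturbance deviate slightly from its best reply, which spreads the state over a small disc at every step.

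Section II states the problem, and Sections III–V present the results. Section VI gives examples and Section VII concludes. All proofs are in the Appendix.

## II. Problem Formulation

Consider the dynamics
$$x_{t+1}=f(x_t,u_t,d_t)=a(x_t)+G(x_t)u_t+H(x_t)d_t,\tag{1}$$
where $a,G,H$ are real-analytic on $\mathbb R^n$. The input sets $\mathcal U\subset\mathbb R^m$ and $\mathcal D\subset\mathbb R^\ell$, with $\ell\ge1$, are compact and convex and contain $0$ in their interiors. We assume that $H(x)$ is injective at some point and that the differential of $f$ is onto at some point. By analyticity, both properties hold almost everywhere.

A *task* consists of bounded Lipschitz functions $r,c$, a discount $\gamma\in(0,1)$, and a bounded open training region $\mathcal X$. The target is $\mathcal T=\{r>0\}$ and the constraint set is $\mathcal C=\{c>0\}$. We require $\mathcal X$ to contain
$$\mathcal X_0:=\overline{\mathcal C}\cup f(\overline{\mathcal C},\mathcal U,\mathcal D).$$
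The backup of [1] is
$$B[W](x)=\min\Big\{c(x),\max\big\{r(x),\gamma\max_{u\in\mathcal U}\min_{d\in\mathcal D}W(f(x,u,d))\big\}\Big\}.$$
It is a contraction on bounded continuous functions. Its fixed point $V$ gives the reach-avoid set $\mathcal{RA}=\{V>0\}$ [1, Theorems 1 and 2]. The conservative backup is $B-\lambda$, with $\lambda>0$.

For a bounded continuous $W$, define its residual and its set of falsely accepted states by
$$e_W=W-B[W]+\lambda,\qquad R(W)=\int_{\mathcal X}e_W^2\,dx,$$
$$F(W)=\{x\in\mathcal X:W(x)>0\}\setminus\mathcal{RA}.$$
We write $|E|$ for the measure of a set $E$ and $E^\delta$ for its open $\delta$-neighborhood.

**Definition 1 (Sound and blind systems).** System (1) is *sound* if, for every task and every $\lambda>0$, $R(W_j)\to0$ implies $|F(W_j)|\to0$. It is *blind* if, for every task and every $\lambda>0$, there are $W_j\ge c-\lambda$ with $R(W_j)\to0$.

For a blind system, all of $\{c>\lambda\}$ can be accepted at arbitrarily small residual, whatever the target. Such a system is not sound, since $r\equiv-1$ gives $\mathcal{RA}=\emptyset$. By uniform approximation on compact sets, the $W_j$ may be taken to be ReLU networks.

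**Problem 1.** Determine which systems are sound, and bound $|F(W)|$ in terms of $R(W)$.

The problem concerns what a small residual implies, rather than which function an optimizer finds. The experiments in [1] use two-point input sets, which fall outside our setting, while the later work [7] uses continuous ones.

## III. A Classification of Sound Systems

In this section, we show that soundness is governed by the directions in which the players act. We call (1) *covered* if
$$\operatorname{im}G(x)\subseteq\operatorname{im}H(x)\quad\text{for almost every }x.$$
This reverses the inclusion in the matching condition of robust control. It does not involve the sizes of $\mathcal U$ and $\mathcal D$.

**Theorem 1.** *System (1) is sound if either of the following holds.*

*(a) It is covered.*

*(b) Almost every point is the center of a ball $K$ with*
$$I(K):=\iint_{K\times K}\frac{dx\,dx'}{\sqrt{\det\big(H(x)H(x)^\top+H(x')H(x')^\top\big)}}<\infty.$$

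Condition (b) asks that the disturbance directions vary enough with the state. It places no restriction on the controller.

When $\ell=n-1$, let $\nu(x)$ be a local unit normal to $\operatorname{im}H(x)$. The *turning rank* $\kappa$ is the largest rank of the differential of $\nu$. It is attained almost everywhere, because $\nu$ is the normalization of the analytic cofactor vector of $H$.

**Theorem 2.** *Suppose that (1) is not covered.*

*(a) If $\operatorname{im}H(x)$ is constant almost everywhere, or if $\ell=1$, the system is blind.*

*(b) If $\ell=n-1$, the system is blind when $\kappa\le1$ and sound when $\kappa\ge2$.*

Systems with $\ell=n$ are covered. Hence a linear or planar system is sound exactly when it is covered. In dimension three, the only further sound systems are those with $\ell=\kappa=2$, and all others are blind.

In any dimension, soundness is typical when the disturbance has enough channels.

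**Proposition 1.** *Let $\ell>n/2$. For almost every $E_0,\dots,E_n\in\mathbb R^{n\times\ell}$, replacing $H(x)$ by $H(x)+E_0+\sum_i x_iE_i$ gives a sound system.*

**Remark 1.** Every system (1) becomes sound if the adversary may add to the control an element of $\varepsilon\mathcal U$, for any $\varepsilon>0$. The enlarged disturbance matrix may fail to be injective, but the proof of Theorem 1(a) needs only a smooth local factorization $G=HP$, which is then explicit. The new reach-avoid set is contained in the original one, so the guarantee also applies to the original game.

## IV. Lipschitz Value Functions and the Kakeya Problem

In this section, we ask how steep a function must be to exploit a blind system.

**Assumption 1.** We have $n\ge2$ and $\ell=1$. On $\overline{\mathcal X}$, the vector $H$ is nonzero, $\operatorname{rank}[G\ H]=n$, and the direction map $\theta=H/\|H\|$ is a submersion into $S^{n-1}$. The set $\{c>\lambda\}\setminus\mathcal{RA}$ has positive measure.

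Let $\mathcal A(\Lambda)$ be the least constant such that
$$|F(W)|\le\mathcal A(\Lambda)\,R(W)\quad\text{for all bounded }\Lambda\text{-Lipschitz }W.$$
The volume form of the Kakeya conjecture is the following statement.

> $(\mathrm K_n)$ For every ball $Q\subset\mathbb R^n$ and $\varepsilon>0$, there is $C$ such that $|E^\delta|\ge\delta^\varepsilon/C$ for all $\delta\in(0,1)$ and all $E\subseteq Q$ containing a unit segment in every direction.

**Theorem 3.** *Fix any system, task and penalty satisfying Assumption 1, and let $\Lambda\to\infty$.*

*(a) If $n=2$ and $H$ is polynomial, then $\mathcal A(\Lambda)$ lies between two positive multiples of $\log\Lambda$.*

*(b) In every dimension, $\mathcal A(\Lambda)=O(\Lambda^\varepsilon)$ for all $\varepsilon>0$ if and only if $(\mathrm K_n)$ holds.*

By (a), accepting a fixed volume of losing states at residual $R$ is possible, but it requires a Lipschitz constant exponential in $1/R$.

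Statement $(\mathrm K_2)$ follows from [15], and $(\mathrm K_3)$ follows from Wang and Zahl [20, Theorem 1.2]. The bound in (b) is therefore unconditional for $n\le3$. Proofs of Kakeya statements in higher dimensions have been announced (see [21] and the discussion in [22]). We do not use them.

## V. The Role of the Conservative Penalty

In this section, we determine how the error depends on $\lambda$ for covered linear systems
$$f(x,u,d)=Ax+a_0+H(Pu+d),\qquad A\text{ invertible}.$$
Let $\mathcal K=\operatorname{im}[H\ AH\ \cdots\ A^{n-1}H]$ and $k=\dim\mathcal K$. Let $J$ be the absolute determinant of the map induced by $A$ on $\mathbb R^n/\mathcal K$, with $J=1$ if $k=n$.

**Theorem 4.** *(a) Suppose that the spectral radius of $\gamma A$ is less than $1$ and that $\gamma^2<J$. There is $C$, depending only on the system and the task, such that*
$$|F(W)|\le C\,\lambda^{-(k+2)}R(W)$$
*for all $\lambda\in(0,1]$ and all bounded continuous $W$.*

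*(b) Suppose that $a_0=0$, no positive power of $A$ is the identity, and $-P\mathcal U\subseteq\frac12\mathcal D$. For every $\gamma$, there are a task and functions $W_\lambda$ such that, as $\lambda\to0$, $R(W_\lambda)=O(\lambda^{k+2})$ while $|F(W_\lambda)|$ stays bounded away from zero.*

Thus the exponent $k+2$ cannot be lowered in general. Part (a) uses the Lipschitz continuity of the true value function and requires none of the learned one.

The backup $B-\lambda$ is motivated in [1] by a loss which, up to normalization, is
$$L(W)=\int_{\mathcal X}\big[(W-B[W])^2+\lambda W\big]\,dx.$$
The algorithm there freezes the regression target at each step, so it seeks a fixed point of a shifted backup. The next result shows that minimizing $L$ itself would discard the dynamics.

**Proposition 2.** *For every system (1), task and $\lambda>0$, every minimizing sequence of $L$ among bounded continuous functions converges in $L^2(\mathcal X)$ to $\min\{r,c\}-\lambda/2$.*

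## VI. Examples

### A. Double Integrators

Take the 2D and 6D systems of [1], with their input sets replaced by the corresponding intervals. Both are covered, with $k=2$, $J=1$ and spectral radius $1$. In both dimensions, Theorem 4 gives $|F(W)|\le C\lambda^{-4}R(W)$ for every task.

If instead each player accelerates its own vehicle, as in the drone race of [7], the system is blind by Theorem 2(a).

### B. An Uncertain Gain

The system $x^+=(1+d)x+u$, with $u\in\mathbb R^n$, scalar $d$ and $n\ge2$, is blind. It satisfies the geometric conditions of Assumption 1 whenever $0\notin\overline{\mathcal X}$, so Theorem 3 applies to it.

### C. A Turning Disturbance Plane

In $\mathbb R^3$, the fully actuated system
$$x^+=x+u+d_1(1,0,-x_2)^\top+d_2(0,1,x_1)^\top$$
is not covered. Its normal is proportional to $(x_2,-x_1,1)$, so $\kappa=2$ and it is sound. Removing either disturbance channel makes it blind.

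## VII. Conclusion

Whether a small mean-square residual gives a conservative reach-avoid set depends on the geometry of the disturbance. We settled the question for constant disturbance directions, for $\ell\in\{1,n-1,n\}$, and hence for all $n\le3$. We also obtained sharp rates for planar and linear classes, and an equivalence with the Kakeya conjecture. For state-dependent directions with $2\le\ell\le n-2$, we have only sufficient conditions for soundness.

## Appendix

Put $M=\max\{\|r\|_\infty,\|c\|_\infty\}$ and $s^+=\max\{s,0\}$. Constants in $\lesssim$ never depend on $W$ or $\delta$. In the proof of Theorem 4, they are also independent of $\lambda$. We use the standard covering bound $|E^{C\delta}|\lesssim|E^\delta|$ for fixed $C$.

By uniform continuity, fix $\rho\in(0,1]$ such that
$$|V(f(x,u,d))-V(f(x,u,d'))|\le\lambda\tag{2}$$
for all $x\in\mathcal C$, $u\in\mathcal U$ and $d,d'\in\mathcal D$ with $\|d-d'\|\le\rho\operatorname{diam}\mathcal D$. For open $O$, define the open set
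$$\operatorname{Pre}(O)=\{x\in\mathcal C:\ f(x,u,(1-\rho)d+\rho\mathcal D)\subseteq O\text{ for some }u\in\mathcal U,\ d\in\mathcal D\}.$$
Fix $\eta=(1-\gamma)\lambda/2$ and an integer $T\ge1$ with $\gamma^TM\le\lambda/2$. Given $W$, write $e=e_W$ and
$$g=(W+\lambda-V^+)^+,\qquad Z_0=\{x\in\mathcal X:e>\eta\},\qquad Z_{j+1}=Z_0\cup\operatorname{Pre}(Z_j).$$
Then $|Z_0|\le R(W)/\eta^2$ and $g>\lambda$ on $F(W)$. Since $B[W]\le c$, we have $g\le e^++M$ everywhere and $g\le e^+$ outside $\mathcal C$.

**Lemma 1.** *There are Borel maps $u(x)\in\mathcal U$ and $d(x)\in\mathcal D$ such that, for $x\in\mathcal C$,*
$$g(x)\le e^+(x)+\gamma g(y)\quad\text{for all }y\in f\big(x,u(x),(1-\rho)d(x)+\rho\mathcal D\big).\tag{3}$$
*Moreover, $F(W)\subseteq Z_T$.*

*Proof.* By measurable selection, let $u(x)$ maximize $\min_dW(f(x,u,d))$, and let $d(x)$ minimize $V^+(f(x,u(x),d))$. The formula for $B$ gives $B[V^+]\le(B[V])^+=V^+$. The map $s\mapsto\min\{c,\max\{r,s\}\}$ is nondecreasing and $1$-Lipschitz. Therefore
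$$B[W](x)-V^+(x)\le\gamma\Big(\min_dW(f(x,u(x),d))-V^+(f(x,u(x),d(x)))\Big)^+.$$
For $y$ as in (3), the first term in parentheses is at most $W(y)$, by convexity of $\mathcal D$. The subtracted term is at least $V^+(y)-\lambda$, by (2). The right side is thus at most $\gamma g(y)$, and adding $e(x)$ proves (3).

We next claim that $g\le\eta\sum_{i=0}^j\gamma^i+\gamma^jM$ on $\mathcal X\setminus Z_j$. This holds for $j=0$. Let $x\in\mathcal X\setminus Z_{j+1}$. If $x\notin\mathcal C$, then $g(x)\le\eta$. Otherwise, some $y$ in (3) lies in $\mathcal X\setminus Z_j$, which gives the inductive step. Hence $g\le\lambda$ on $\mathcal X\setminus Z_T$. ∎

***Proof of Theorem 1.*** It suffices to find, around almost every point, a ball $K$ such that
$$|K\cap\operatorname{Pre}(O)|\to0\quad\text{as }|O|\to0.\tag{4}$$
Indeed, finitely many such balls cover $\mathcal C$ up to arbitrarily small measure, so $|\operatorname{Pre}(O)|\to0$ as $|O|\to0$. By induction, $|Z_T|\to0$ as $R(W)\to0$, and Lemma 1 applies.

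(a) Take a closed ball $K$ on which $H$ is injective. There $G=HP$, with $P=(H^\top H)^{-1}H^\top G$ smooth. Put $\Psi(x,w)=a(x)+H(x)w$. Since $f(x,u,d)=\Psi(x,P(x)u+d)$, the differential of $\Psi$ is onto somewhere, and hence almost everywhere. Preimages of null sets under $\Psi$ are therefore null.

Let $Q$ be a ball containing $P(x)\mathcal U+\mathcal D$ for all $x\in K$. The finite measure $\mu(O)=|(K\times Q)\cap\Psi^{-1}(O)|$ is absolutely continuous. For $x\in K\cap\operatorname{Pre}(O)$, the set $\{w\in Q:\Psi(x,w)\in O\}$ contains a translate of $\rho\mathcal D$. Thus $|\rho\mathcal D|\,|K\cap\operatorname{Pre}(O)|\le\mu(O)$, which gives (4).

(b) Put $E=K\cap\operatorname{Pre}(O)$. Choose a Borel map $b$ on $E$ with $b(x)+\rho H(x)\mathcal D\subset O$. Since $O$ is open, we can take the first suitable point in a fixed dense sequence. Consider the mixture of possibly degenerate Gaussians
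$$\mu=\int_E\mathcal N\big(b(x),H(x)H(x)^\top\big)\,dx.$$
Then $\mu(O)\ge p|E|$, where $p>0$ is the standard Gaussian measure of $\rho\mathcal D$.

The inner product of two Gaussian densities with covariances $\Sigma,\Sigma'$ is at most $\det(\Sigma+\Sigma')^{-1/2}$. Hence $\mu_\delta=\mu*\mathcal N(0,\delta I_n)$ has a density of squared $L^2$ norm at most $I(K)$. Weak convergence and the Cauchy–Schwarz inequality give
$$p|E|\le\mu(O)\le\liminf_{\delta\to0}\mu_\delta(O)\le\sqrt{I(K)\,|O|}.$$
This proves (4). ∎

Call a bounded set $N$ a *trap* for $K$ if every $x\in K$ has a control $u\in\mathcal U$ with $f(x,u,\mathcal D)\subseteq N$.

**Lemma 2.** *Let $N$ be a trap for a measurable set $K$, and let $\delta\in(0,1]$. There is a bounded $W\ge c-\lambda$ with Lipschitz constant $\lesssim1/\delta$ and*
$$R(W)\lesssim|N^\delta|+|\mathcal X\setminus K|.$$
*The constants depend only on the task and $\lambda$.*

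*Proof.* Let
$$W=c-\lambda+(M+\lambda+M/\gamma)\big(1-\operatorname{dist}(\cdot,N)/\delta\big)^+.$$
Since $W\ge M/\gamma$ on $N$, we have $B[W]=c$ on $K$. So $e_W$ vanishes on $K\setminus N^\delta$. It is uniformly bounded because $|B[W]|\le M$. ∎

The next lemma adapts the constructions of [12], [13].

**Lemma 3.** *Suppose that near $x_0$ there is a vector field $\nu(x)=\zeta(\tau(x))$, with $\tau$ continuous and scalar and $\zeta$ a smooth curve, such that $\nu^\top H=0$ and $\nu(x_0)^\top G(x_0)\ne0$. Then some ball $K$ around $x_0$ has, for every $\delta\le1/8$, a trap $N$ with $|N^\delta|\lesssim1/\log(1/\delta)$.*

*Proof.* Shrink $K$, reorder coordinates, rescale $\zeta$ and reparametrize, so that $\tau(K)\subset[0,1)$ and $\zeta=(\bar\zeta,1)$ is smooth on $[0,1]$. The number $\nu(x)^\top f(x,u,d)$ does not depend on $d$. As $u$ varies, it fills an interval of length at least some $s>0$, uniformly on $K$. For any function $b:[0,1)\to\mathbb R$, the set
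$$N=\{y\in f(K,\mathcal U,\mathcal D):\ \zeta(t)^\top y\in b(t)+s\mathbb Z\text{ for some }t\in[0,1)\}$$
is therefore a trap for $K$.

Write $y=(y',y_n)$. Choose $\Gamma>0$ such that $\phi(t)=\bar\zeta(t)^\top y'$ satisfies $|\phi'|,|\phi''|\le\Gamma$ whenever $y$ is within distance $1$ of $f(K,\mathcal U,\mathcal D)$. Let $q=\lfloor\log_8(1/\delta)\rfloor$. For the binary expansion $t=\sum_{i\ge1}\epsilon_i2^{-i}$ that does not end in ones, set
$$b(t)=\sum_{i\ge1}\alpha_i\epsilon_i2^{-i},\qquad\alpha_i=\Gamma(2i/q-3).$$
Then $|b|\le7\Gamma$, and $\alpha_q,\dots,\alpha_{2q}$ divide $[-\Gamma,\Gamma]$ into equal parts.

Fix $y'$. On a half-open dyadic interval of length $2^{-q}$, the derivative $\phi'$ varies by at most $\Gamma/q$. So there is $j\in\{q,\dots,2q\}$ with $|\phi'-\alpha_j|\le2\Gamma/q$ on that interval. Split it into dyadic pieces of length $2^{-j}$. For $t,t'$ in one piece,
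$$|\phi(t)-\phi(t')-\alpha_j(t-t')|\le\frac{2\Gamma}{q}2^{-j},$$
$$|b(t)-b(t')-\alpha_j(t-t')|\le\sum_{i>j}\frac{2\Gamma(i-j)}{q}2^{-i}=\frac{4\Gamma}{q}2^{-j}.$$
Also $\delta\le8^{-q}\le2^{-j}/q$. Thus the $O(\delta)$-neighborhood of the image of this piece under $b-\phi$ has length $\lesssim2^{-j}/q$. The pieces partition $[0,1)$, so the $O(\delta)$-neighborhood of the whole image has length $\lesssim1/q$.

The slice $\{y_n:(y',y_n)\in N^\delta\}$ lies in boundedly many translates of that neighborhood by $s\mathbb Z$. Integrating over the bounded range of $y'$ gives $|N^\delta|\lesssim1/q$. ∎

***Proof of Theorem 2.*** Suppose that Lemma 3 applies at almost every point. Finitely many of its balls cover $\mathcal X$ up to any prescribed measure. Apply Lemma 2 to the union of their traps and let $\delta\to0$. This shows that the system is blind. We check the hypothesis of Lemma 3 in three cases.

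If $\operatorname{im}H$ is constant, choose a constant $\nu$ orthogonal to it with $\nu^\top G\not\equiv0$. By analyticity, $\nu^\top G\ne0$ almost everywhere.

If $\ell=1$, then at almost every $x_0$ some column of $G(x_0)$ is independent of $H(x_0)$. Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^2$ that is injective on their span. Let $\tau(x)$ be the polar angle of $\Pi H(x)$, and let $\zeta(t)=\Pi^\top(-\sin t,\cos t)^\top$.

If $\ell=n-1$ and $\kappa\le1$, then near almost every point the unit normal has constant rank $\kappa$ and satisfies $\nu^\top G\ne0$. The constant rank theorem gives $\nu=\zeta\circ\tau$.

It remains to treat $\ell=n-1$ and $\kappa\ge2$. Near almost every point, $H$ is injective and two components of $\nu$ can be completed to a coordinate system. On a small ball $K$ there, $HH^\top\succeq s(I_n-\nu\nu^\top)$ for some $s>0$. With $\nu=\nu(x)$ and $\nu'=\nu(x')$,
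$$\det(2I_n-\nu\nu^\top-\nu'\nu'^\top)=2^{n-2}\big(1-(\nu^\top\nu')^2\big)\gtrsim\|\nu-\nu'\|^2.$$
Since $1/\|z\|$ is locally integrable in $\mathbb R^2$, we have $I(K)<\infty$, and Theorem 1(b) applies. ∎

***Proof of Proposition 1.*** The case $\ell=n$ is covered, so assume $2\le\ell<n$. Give the $E_i$ independent standard Gaussian entries, call the perturbed matrix $\tilde H$, and fix a ball $K$. The integrand of $I(K)$ equals $\prod_{i=1}^nh_i^{-1}$, where $h_i$ is the distance from row $i$ of $[\tilde H(x)\ \tilde H(x')]$ to the span of the earlier rows.

These rows are independent Gaussians with covariance $\Sigma\otimes I_\ell$, where $\Sigma$ is the Gram matrix of $(1,x)$ and $(1,x')$. Since $\det\Sigma\ge\|x-x'\|^2$, its eigenvalues are at least $1$ and $s^2$, respectively, with $s=\|x-x'\|/C_K\le1$.

Condition on the rows before row $i$. Their orthogonal complement has dimension at least $2\ell-i+1\ge2$. If $i\le\ell-1$, it contains a plane on which the covariance is at least the identity. A planar Gaussian $Y$ with covariance at least $\sigma^2I_2$ has density at most $1/(2\pi\sigma^2)$, so $\mathbb E\|Y\|^{-1}\le2/\sigma$. The conditional mean of $h_i^{-1}$ is therefore at most $2$ for $i\le\ell-1$, and at most $2/s$ otherwise.

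The integrand thus has mean at most $2^ns^{-(n-\ell+1)}$. This is integrable on $K\times K$ because $\ell\ge2$. Almost surely, $I(K)<\infty$ for all centered balls of integer radius, and Theorem 1(b) applies. ∎

***Proof of Theorem 3.***

*Step 1: Lower bounds on $\mathcal A$.* Every $W\ge c-\lambda$ has $|F(W)|\ge|\{c>\lambda\}\setminus\mathcal{RA}|>0$. By Lemma 2, any trap $N$ for $\overline{\mathcal X}$ gives
$$\mathcal A(C/\delta)\,|N^\delta|\gtrsim1.\tag{5}$$
For $n=2$, Lemma 3 applies at every point of $\overline{\mathcal X}$. A finite cover and (5) give $\mathcal A(\Lambda)\gtrsim\log\Lambda$.

For general $n$, let $E$ contain a unit segment in every direction. By the rank assumption, there is $h>0$ such that
$$[-h,h]^n\subseteq\{G(x)u+H(x)w:u\in\mathcal U,\ |w|\le1\}\quad\text{for all }x\in\overline{\mathcal X}.$$
Fix $S\ge1$ larger than $2\max_{\overline{\mathcal X}}\|H\|\,(1+\max_{\mathcal D}|d|)$, and put
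$$N=(SE+h\mathbb Z^n)\cap f(\overline{\mathcal X},\mathcal U,\mathcal D).$$
Given $x$, let $p$ be the midpoint of a segment of length $S$ in $SE$ parallel to $H(x)$. There are $z\in h\mathbb Z^n$, $u\in\mathcal U$ and $|w|\le1$ with $p+z-a(x)=G(x)u+H(x)w$. Then $f(x,u,d)=p+z+H(x)(d-w)\in N$ for all $d\in\mathcal D$, so $N$ is a trap.

Let $Q$ be the $1$-neighborhood of $f(\overline{\mathcal X},\mathcal U,\mathcal D)$. Its lattice translates have bounded overlap, so
$$|N^\delta|\le\sum_{z\in h\mathbb Z^n}|(SE)^\delta\cap(Q-z)|\lesssim|E^\delta|.$$
By (5), subpolynomial growth of $\mathcal A$ implies $(\mathrm K_n)$.

*Step 2: Reduction to sets of directions.* Let $W$ be $\Lambda$-Lipschitz, with $\Lambda\ge2$. Then $e$ is $O(\Lambda)$-Lipschitz on a ball containing $\mathcal X$. Put $\delta=1/(C\Lambda)$ with $C$ large, and define
$$Y_j=Z_j\cap\mathcal X_0,\qquad\Theta_0=\emptyset,\qquad\Theta_{j+1}=\theta(\operatorname{Pre}(Z_j)).$$
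The set $Y_0^\delta$ lies in $\{x\in\mathcal X:e>\eta/2\}$. Hence
$$|Y_0^\delta|\lesssim R(W),\qquad Y_j\subseteq Y_0\cup\big(\mathcal C\cap\theta^{-1}(\Theta_j)\big).\tag{6}$$
For a fixed small $s>0$, the set $Y_j$ contains a segment of length $s$ in each direction of $\Theta_{j+1}$. Since $\theta$ is a submersion on $\overline{\mathcal X}$, the $\Theta_j$ are open, and $|\mathcal X\cap\theta^{-1}(\Theta)|\lesssim|\Theta|$ for measurable $\Theta$. By Lemma 1,
$$|F(W)|\le|Z_0|+|Y_T|\lesssim R(W)+|\Theta_T|.\tag{7}$$

*Step 3: The upper bound in (b).* Assume $(\mathrm K_n)$. Suppose that $\Theta_{j+1}\ne\emptyset$, and let $p$ be the normalized spherical measure of $\Theta_{j+1}^\delta$. By a union bound, $q=\lceil Cp^{-1}\log(1/\delta)\rceil$ independent random rotations of this set cover a $\delta$-net of the sphere with positive probability. Fix such rotations.

The corresponding rotations of $Y_j^{C\delta}$ lie in a fixed ball, and their union contains a segment of length $s$ in every direction. After rescaling, $(\mathrm K_n)$ gives $\delta^\varepsilon\lesssim q|Y_j^\delta|$. Thus $|\Theta_{j+1}^\delta|\lesssim\delta^{-2\varepsilon}|Y_j^\delta|$.

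Since $\theta$ is Lipschitz near $\mathcal X_0$, (6) gives $|Y_j^\delta|\lesssim R(W)+|\Theta_j^\delta|$. Iterating and using (7), we obtain $|F(W)|\lesssim\delta^{-2T\varepsilon}R(W)$. Here $T$ is fixed and $\varepsilon$ is arbitrary, which proves (b).

*Step 4: The upper bound in (a).* The preceding iteration loses a factor at every time step. In the plane, the following claim avoids this loss.

*Claim.* For open $\Theta\subseteq S^1$, consider the segments of length $s$ in $\mathcal X_0$ with at least half their length in $\theta^{-1}(\Theta)$. Their directions form a set of outer measure $\lesssim|\Theta|$.

To prove it, regard $\theta$ as an angle. Cover $\mathcal X_0$ by finitely many open squares with closures in $\mathcal X$. Choose them so that, on each closure, $\theta$ varies by less than $1$ and $\partial_2\theta>|\partial_1\theta|$ in coordinates along the sides. Take $s$ small enough that each segment lies in one square. We may assume that $|\Theta|$ is small.

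Let $\psi$ be the restriction of $\theta$ to such a segment $\sigma$, parametrized by length, and let $\Delta=\max|\psi'|$. The derivative $\psi'$ is a polynomial of bounded degree divided by $\|H\|^2$. So $\psi$ has boundedly many intervals of monotonicity. By the Remez inequality, a polynomial of bounded degree exceeds a fixed fraction of its maximum modulus on three quarters of an interval. Hence $\psi\in\Theta$ and $|\psi'|\gtrsim\Delta$ hold together on a quarter of $\sigma$, and
$$|\Theta\cap\psi(\sigma)|\gtrsim\Delta.\tag{8}$$

In particular, $\Delta$ is small. The segment makes an angle $O(\Delta)$ with the level curves of $\theta$, so its slope is at most $2$ in absolute value. It therefore meets one of finitely many fixed vertical chords of the square, spaced $s/3$ apart, at a point $p$. On that chord, the direction of the level curve is a Lipschitz function $\beta$ of $\theta$. The direction of $\sigma$ is within $O(\Delta)$ of $\beta(\theta(p))$, modulo $\pi$.

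Assign to $\sigma$ the interval $I$ with center $\theta(p)$ and radius $s\Delta$. If $\Delta=0$, use a small interval inside $\Theta$ with this center. By (8), $|\Theta\cap I|\gtrsim|I|$. For each chord, Vitali's covering lemma selects disjoint assigned intervals $I_i$, with centers $t_i$, such that every assigned interval lies in some $5I_i$. The corresponding direction is then within $O(|I_i|)$ of $\beta(t_i)$, modulo $\pi$. Since $\sum_i|I_i|\lesssim|\Theta|$, the claim follows.

We also use Córdoba's maximal inequality [15] (see [13]) in the following form. For $E\subset\mathbb R^2$, the directions of the $s\times\delta$ rectangles with at least half their area in $E$ have measure $\lesssim|E|\log(1/\delta)$.

By (6), a segment of length $s$ in $Y_j$ has half its length in $Y_0$ or half in $\theta^{-1}(\Theta_j)$. Apply Córdoba's inequality to $Y_0^\delta$ in the first case, and the claim in the second. This gives
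$$|\Theta_{j+1}|\lesssim R(W)\log\Lambda+|\Theta_j|.$$
Iterating $T$ times and using (7) proves (a). ∎

***Proof of Theorem 4.*** (a) Choose a norm in which $\gamma\|A\|<1$. As in [1, Theorem 3], $V$ is Lipschitz, since $B$ preserves any common Lipschitz bound of $r$ and $c$ in that norm. So (2) holds with $\rho\gtrsim\lambda$.

Assume that $F=F(W)$ has positive measure. Draw $x_0$ uniformly from $F$, draw independent $\omega_t$ uniformly from $\mathcal D$, and set
$$x_{t+1}=f\big(x_t,u(x_t),(1-\rho)d(x_t)+\rho\omega_t\big),$$
with the maps of Lemma 1. Iterate (3) until the first exit from $\mathcal C$, where $g\le e^+$. If there is no exit, use the boundedness of $g$. In either case,
$$\lambda\le\sum_{t\ge0}\gamma^t(e^+\mathbf 1_{\mathcal X})(x_t).\tag{9}$$

We claim that $x_t$ has density $\lesssim\rho^{-k}J^{-t}/|F|$, uniformly in $t$. Let $\mathcal K_j=\operatorname{im}[H\ \cdots\ A^{j-1}H]$ and $\mathcal K_0=\{0\}$. Let $\Pi_j$ and $\Pi_*$ be the orthogonal projections onto $\mathcal K_j\cap\mathcal K_{j-1}^\perp$ and $\mathcal K_t^\perp$. Up to a deterministic vector,
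$$x_t=A^tx_0+\sum_{j=1}^tA^{j-1}H\big(v(x_{t-j})+\rho\omega_{t-j}\big),\qquad v(x)=Pu(x)+(1-\rho)d(x).$$

The component $\Pi_*x_t$ depends only on $x_0$ and has density $\lesssim J^{-t}/|F|$. For $t\ge n$, this follows from the definition of $J$. For the finitely many smaller $t$, it follows because $\Pi_*A^t$ is onto $\mathcal K_t^\perp$.

Now condition on $x_0,\omega_0,\dots,\omega_{t-j-1}$. This fixes $\Pi_*x_t$ and all $\Pi_ix_t$ with $i>j$. The component $\Pi_jx_t$ is then a constant plus $\rho\Pi_jA^{j-1}H\omega_{t-j}$. The map $\Pi_jA^{j-1}H$ is onto the range of $\Pi_j$, so the conditional density is $\lesssim\rho^{-\operatorname{rank}\Pi_j}$. Only $\Pi_1,\dots,\Pi_n$ can be nonzero, and their ranks sum to $k$. Multiplying the bounds proves the claim.

Taking expectations in (9) and applying the Cauchy–Schwarz inequality gives
$$\lambda\lesssim\Big(\frac{R(W)}{\rho^k|F|}\Big)^{1/2}\sum_{t\ge0}\big(\gamma J^{-1/2}\big)^t.$$
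The series converges, and (a) follows.

(b) Choose $p_0$ with $(A^{n+1}-A^t)p_0\ne0$ for $0\le t\le n$. Let $E_t$ be the set reachable at time $t$, under all inputs, from the closed unit ball around $p_0$. The compact set $E_t-A^tp_0$ does not depend on $p_0$. After scaling $p_0$, we may therefore assume that $E_{n+1}$ is disjoint from $E_0,\dots,E_n$.

Choose a bounded Lipschitz $r$ equal to $1$ on $E_{n+1}$ and to $-1$ on the earlier sets. Let $\chi\ge0$ be a compactly supported Lipschitz function equal to $1$ on $E_0,\dots,E_{n+1}$. With $\Pi$ the orthogonal projection onto $\mathcal K$, put
$$h(x)=\|\Pi(x-A^np_0)\|,\qquad c=\min\{\chi,h\},$$
and take any admissible $\mathcal X$ containing $E_0$.

For every $x_0$ in a fixed small ball around $p_0$, there are $w_t\in\frac12\mathcal D$ such that $x_{t+1}=Ax_t+Hw_t$ gives $h(x_n)=0$. The disturbance enforces this trajectory by playing $w_t-Pu_t\in\mathcal D$. Since $c(x_n)=0$ and $r(x_t)=-1$ for $t<n$, backward induction gives $V(x_0)\le0$.

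Let $\beta=(n+3)\gamma^{-n-1}$ and $\lambda\le1/\beta$. Let $W_\lambda$ be the fixed point of the conservative backup with $c$ replaced by $c_\lambda=\min\{\chi,\max\{h,\beta\lambda\}\}$. Then $|e_{W_\lambda}|\le c_\lambda-c\le\beta\lambda$. Moreover, $e_{W_\lambda}$ vanishes outside $\{\chi>0,\ h<\beta\lambda\}$, which has measure $O(\lambda^k)$. Thus $R(W_\lambda)=O(\lambda^{k+2})$.

Finally, $c_\lambda\ge\beta\lambda$ on $E_0,\dots,E_{n+1}$. Backward induction from $t=n+1$ gives
$$W_\lambda\ge\big(\gamma^{n+1-t}\beta-(n+2-t)\big)\lambda\quad\text{on }E_t.$$
So $W_\lambda\ge\lambda$ on $E_0$, and $F(W_\lambda)$ contains the fixed small ball. ∎

***Proof of Proposition 2.*** Put $q=\min\{r,c\}$ and $L_*=\int_{\mathcal X}(\lambda q-\lambda^2/4)$. Completing the square gives
$$L(W)-L_*=\int_{\mathcal X}(W-B[W]+\lambda/2)^2+\lambda\int_{\mathcal X}(B[W]-q).\tag{10}$$
Both terms are nonnegative, since $q\le B[W]\le c$.

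For $s>0$, let $N$ be the union of the hyperplanes $\{y_i\in s\mathbb Z\}$. Let $K_s$ be the set of $x$ for which $H(x)\mathcal D$ has width at least $s$ in some coordinate. Then $|\mathcal X\setminus K_s|\to0$ as $s\to0$. For $x\in K_s$, every set $f(x,u,\mathcal D)$ meets $N$. The function
$$W=q-\lambda/2-(M+M/\gamma)\big(1-\operatorname{dist}(\cdot,N)/\delta\big)^+$$
is at most $-M/\gamma$ on $N$, so $B[W]=q$ on $K_s$. Hence $L(W)-L_*\lesssim|\mathcal X\cap N^\delta|+|\mathcal X\setminus K_s|$. Letting $\delta\to0$ and then $s\to0$ shows that $\inf L=L_*$.

Along any minimizing sequence, both terms in (10) therefore tend to zero. Since $B[W]$ is uniformly bounded, it converges to $q$ in $L^2(\mathcal X)$. The first term then gives $W\to q-\lambda/2$. ∎
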